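# Does a Fitting Error Propagate? A Second-Order Bound for Conformal Calibration of Pinball-Loss Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal score can be adapted by subtracting a fitted conditional quantile before global calibration. An error of size $\varepsilon$ planted in one region then changes coverage elsewhere by order $\varepsilon$. Do the errors that quantile regression actually makes propagate in the same way? For a global minimizer of the pinball loss with a free intercept, we show that the propagated error is at most of order $\varepsilon^2$, apart from root-sample-size fluctuations. Here $\varepsilon^2$ is the mean squared conditional-coverage error plus a local complexity of the class. The class may be nonconvex, and no stability of the fit is assumed. The result follows from a Bahadur expansion with remainder $\varepsilon^2+\sqrt{\varepsilon/n}$, where uniform empirical-process bounds give $\varepsilon^{3/2}$. Its only distributional assumption is continuity of the conditional score CDF. For deep networks with estimation rate $n^{-\phi}$, the averaged term in the calibration bound falls to $n^{-2\phi}$, up to logarithms. When $\phi>1/4$, the uncalibrated fit has the same limiting marginal-coverage law as split conformal prediction with $n$ calibration points. The square is sharp. It fails for local-linear fits, and for fits that only match the nominal coverage on their training sample.

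## 1 Introduction

Split conformal prediction corrects a score by one scalar, chosen to give marginal coverage $1-\alpha$ (Vovk et al., 2005). To approach conditional coverage, one can first subtract an estimate $\hat f$ of the conditional score quantile $q$ (Han et al., 2022; Plassier et al., 2025). The scalar correction then links all covariates: an error of $\hat f$ in one region moves the threshold in every other.

Anonymous (2026) quantifies this effect in a comparison of score adaptation with local calibration. With $\Delta=|\hat f-q|$ and $m$ calibration points, Theorem 2 of that paper bounds the coverage error at $x$ by a multiple of
$$\Delta(x)+\|\Delta\|_{L^1(P_X)}+m^{-1/2}. \tag{1}$$
Its Proposition 3 shows that the middle term is necessary, by adding a constant to the exact score on part of the covariate space. Its neural estimator, however, minimizes the pinball loss. We ask whether such a minimizer can produce the middle term.

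A minimizer with a free intercept covers about a fraction $1-\alpha$ of its training sample, so one expects some cancellation. The difficulty is to transfer this to new data. Coverage is a discontinuous function of the fit, and one observation can move a nonconvex minimizer to a distant function. A uniform bound over the class gives the power $3/2$ of the estimation error, and cannot give more.

We make three contributions. **1** We expand the realized coverage of any pinball-loss minimizer, with a remainder that is quadratic in the error apart from a term of Bahadur–Kiefer type (Theorem 1). **2** We replace the middle term of (1) by a squared rate (Theorem 4) and apply this to deep networks (Corollary 5). We also show that the full conformal version of the fit, which needs no calibration fold, differs from the uncalibrated fit with probability of the same second order (Proposition 6). **3** We show that the square is attained and that global minimization is responsible for it (Propositions 7–9).

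**Related work.** The learned-score bounds of Min et al. (2026), Conrad et al. (2026) and Laplante (2026) are, like (1), of first order in an averaged estimation error. For linear classes of dimension $p$, expected coverage errors of order $p/n$ are known (Bai et al., 2021; Gibbs et al., 2025). The classical Bahadur expansion in growing dimension needs $p^3\ll n$, up to logarithms (He and Shao, 2000). Our expansion concerns realized coverage and holds for arbitrary classes. At the usual estimation rate it needs $p^2\ll n$, up to logarithms. Section A gives details and credits the ideas used.

**Data and scores.** Fix a score $S$. Put $Z=S(X,Y)$, $\tau=1-\alpha$ and $\kappa=\min(\alpha,\tau)/2$. Let $F_x$ be the conditional CDF of $Z$, let $Q_x$ be its left quantile function, and let $q(x)=Q_x(\tau)$. The set $\{y:S(x,y)\le f(x)\}$ has conditional-coverage error
$$e_f(x):=F_x(f(x))-\tau.$$
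The training pairs $(X_i,Z_i)_{i\le n}$ are i.i.d., with empirical measure $P_n$. The symbol $P$ integrates over a new pair with the fit held fixed, and $\|\cdot\|$ is the $L^2(P_X)$ norm. Fits and suprema are assumed measurable.

**A 1.** *Every $F_x$ is continuous.*

Theorem 1 uses no other distributional condition. To convert coverage errors into threshold errors we use the rate condition of Anonymous (2026).

**A 2.** *Every $F_x$ is $\sigma_{\rm up}$-Lipschitz. There are $\sigma_{\rm low},r_0>0$ such that $F_x(t')-F_x(t)\ge\sigma_{\rm low}(t'-t)$ whenever $q(x)-r_0\le t\le t'\le q(x)+r_0$.*

Length statements also require:

**A 3.** *For every $x$, the length of $\{y:S(x,y)\le t\}$ is finite and $L_{\rm len}$-Lipschitz in $t$.*

## 2 Pinball Minimizers and Their Coverage

Let $\rho(u)=u(\tau-\mathbb 1\{u<0\})$. Fix a family of real functions $(f_\theta)_{\theta\in\Theta}$ and a real penalty, possibly zero. Neither depends on the training sample.

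**F 1** (Fit). *The set $\Theta$ carries a fixed total order. For every sample, the objective*
$$\sum_i\rho\big(Z_i-f_\theta(X_i)\big)+\operatorname{pen}(\theta)$$
*has a least minimizer $\hat\theta$, and $\hat f=f_{\hat\theta}$.*

The order only breaks ties. If the minimizers form a nonempty closed subset of a Euclidean space, one can order by norm and then lexicographically.

**F 2** $(g)$ (Free direction). *For every $\theta\in\Theta$ and $s\in\mathbb R$, there is $\theta'$ with $f_{\theta'}=f_\theta+sg$ and $\operatorname{pen}(\theta')=\operatorname{pen}(\theta)$.*

Thus F 2$(1)$ asks for an unpenalized intercept. An intercept for a group $A$ gives F 2$(\mathbb 1_A)$.

Write $\hat e=e_{\hat f}$ and $\mathcal E=\{e_{f_\theta}:\theta\in\Theta\}\cup\{0\}$. With independent Rademacher signs $\omega_i$, set
$$R_n^2:=\mathbb E\|\hat e\|^2,\qquad \mathfrak C_n:=\mathbb E\sup_{e\in\mathcal E}\Big\{\frac1n\sum_{i=1}^n\omega_ie(X_i)-\|e\|^2\Big\},\qquad \varepsilon_n^2:=R_n^2+\mathfrak C_n. \tag{2}$$
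The risk $R_n$ is the root mean square conditional-coverage error, including any approximation error. The term $\mathfrak C_n$ is an offset Rademacher complexity. Finally, let $\xi=\mathbb 1\{Z\le q(X)\}-\tau$.

**Theorem 1** (Coverage expansion). *Assume A 1 and F 1, and let $g$ be a fixed function of $x$ with $|g|\le1$. Then*
$$\mathbb E\Big|(P_n-P)\Big[g(X)\big(\mathbb 1\{Z\le\hat f(X)\}-\mathbb 1\{Z\le q(X)\}\big)\Big]\Big|\lesssim\varepsilon_n^2+\sqrt{\varepsilon_n/n}. \tag{3}$$
*If F 2$(g)$ also holds, then*
$$\mathbb E\big|P[g\hat e]+P_n[g\xi]\big|\lesssim\varepsilon_n^2+\sqrt{\varepsilon_n/n}. \tag{4}$$
*The implicit constants depend only on $\alpha$.*

The complete statement and proof are in Section B. For $g=1$, the quantity $W:=P\hat e$ is the realized marginal-coverage error of the uncalibrated fit. Under F 2$(1)$, (4) and the central limit theorem give
$$\mathbb E|W|\lesssim\varepsilon_n^2+n^{-1/2},\qquad\text{and}\qquad \sqrt n\,W\Rightarrow\mathcal N(0,\alpha\tau)\ \text{ if }\ \varepsilon_n^2=o(n^{-1/2}). \tag{5}$$

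The proof uses a property that does not need convexity: moving a response towards its fitted value leaves the entire fit unchanged. The few responses lying between $q$ and $\hat f$ can therefore be traded for a small weight on the many responses in a fixed window on the same side of $\hat f$. This replaces the indicator in (3) by a Lipschitz function of $\hat e$. The trade can fail only at observations to which the fit is sensitive. A monotonicity argument bounds their expected number by a second Lipschitz process.

Standard arguments, given in Section E, show that $\varepsilon_n$ has the size of the usual estimation rate.

**Lemma 2.** *Assume A 1, F 1 and $n\ge2$.*

*(a) If the sets $\{(x,t):t\le f_\theta(x)\}$ have VC dimension at most $p$, with $p\ge1$, then $\mathfrak C_n\lesssim p\log n/n$.*

*(b) Assume A 2 and $|q|\le B$. Let the family be $\{f_0+c:f_0\in\mathcal G,\ c\in\mathbb R\}$, without penalty. Suppose $\mathcal G$ is uniformly bounded by $B$ and has a sup-norm cover of radius $2/n$ and size at most $\exp(H)$. Then*
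$$\varepsilon_n^2\lesssim\inf_{f_0\in\mathcal G}\|f_0-q\|^2+\frac{H+\log n}{n},$$
*with a constant depending only on $(B,\sigma_{\rm low},\sigma_{\rm up},r_0)$.*

**Remark 3** (Linear quantile regression). Let $f_\theta(x)=\theta^\top x$ on $\mathbb R^p$ and $q=f_{\theta_0}$. Suppose the densities $F_x'$ are uniformly bounded and Lipschitz, and that $\mathbb E\|\hat f-q\|^2\lesssim p\log n/n$. Let $J=\mathbb E[F_X'(q(X))XX^\top]$ be invertible, and take a contrast $v$ for which $g(x)=v^\top J^{-1}x$ is bounded by a constant. Taylor's formula gives $P[g\hat e]=v^\top(\hat\theta-\theta_0)+O(\|\hat f-q\|^2)$. Hence
$$v^\top(\hat\theta-\theta_0)=-P_n[g\xi]+O_P\Big(\frac{p\log n}{n}+\frac{(p\log n)^{1/4}}{n^{3/4}}\Big).$$
The remainder is $o_P(n^{-1/2})$ as soon as $p\log n=o(\sqrt n)$.

## 3 Global Calibration of a Fitted Score

Take $m\ge\tau/\alpha$ independent calibration pairs. Let $\hat Q_m$ be the $\lceil(m+1)\tau\rceil$-th smallest of their residuals $Z-\hat f(X)$. The calibrated set and the conditional oracle are
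$$\hat C(x)=\{y:S(x,y)\le\hat f(x)+\hat Q_m\},\qquad C^\circ(x)=\{y:S(x,y)\le q(x)\}.$$
Write $\operatorname{Cov}(x)=F_x(\hat f(x)+\hat Q_m)$.

**Theorem 4** (Second-order propagation). *Assume A 2, F 1 and F 2$(1)$, and put $\gamma=\varepsilon_n^2+n^{-1/2}+m^{-1/2}$. There is $C$, depending only on $(\alpha,\sigma_{\rm low},r_0)$, with the following property. If $\delta\in(0,1)$ and $C\gamma/\delta<r_0/2$, then $|\hat Q_m|\le C\gamma/\delta$ with probability at least $1-\delta$ over both folds. On this event, for every $x$,*
$$|\operatorname{Cov}(x)-\tau|\le\sigma_{\rm up}\Big(\Delta(x)+\frac{C\gamma}{\delta}\Big),\qquad \big||\hat C(x)|-|C^\circ(x)|\big|\le L_{\rm len}\Big(\Delta(x)+\frac{C\gamma}{\delta}\Big), \tag{6}$$
*the second bound under A 3.*

Calibration thus moves every threshold by $O_P(\gamma)$. When $\gamma\ll\varepsilon_n$, it neither spreads nor repairs conditional errors of size $\varepsilon_n$.

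Now let $q=g_J\circ\dots\circ g_0$ on $[0,1]^d$ belong to a composition class of Schmidt-Hieber (2020). Each component of $g_j$ is $\beta_j$-Hölder and depends on at most $t_j$ inputs. Put
$$\beta_j^*=\beta_j\prod_{l>j}(\beta_l\wedge1),\qquad \phi=\min_j\frac{\beta_j^*}{2\beta_j^*+t_j}.$$
There are uniformly bounded sparse ReLU classes $\mathcal G_n$, with compact parameter sets, whose sup-norm approximation error is $O(n^{-\phi})$ and whose sup-norm entropy at radius $1/n$ is $O(n^{1-2\phi}\log^3n)$ (Schmidt-Hieber, 2020; Schmidt-Hieber and Vu, 2024). These are the classes used in Anonymous (2026, Section D.4). We add a free output intercept and do not truncate the fit. Lemma 2(b) gives $\varepsilon_n^2\lesssim n^{-2\phi}\log^3n$, and hence the following.

**Corollary 5** (Neural quantile fitting). *Under A 2, this estimator satisfies (6) with*
$$\gamma\lesssim n^{-2\phi}(\log n)^3+n^{-1/2}+m^{-1/2}.$$
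*If $\phi>1/4$, then $\sqrt n\,W\Rightarrow\mathcal N(0,\alpha\tau)$.*

The bound obtained from (1) has $n^{-\phi}(\log n)^{3/2}$ in place of the first term. For additive and single-index maps of smoothness $\beta$ in fixed dimension, the condition $\phi>1/4$ reads $\beta>1/2$.

Finite-sample validity can also be kept without a calibration fold. Fit $\hat f$ on all $N$ available labels. Let $\hat f^{x,z}$ be the fit with the additional pair $(x,z)$, using the same family and penalty. Following Gibbs et al. (2025), define
$$C^{\rm full}(x)=\{y:S(x,y)\le\hat f^{x,S(x,y)}(x)\}.$$

**Proposition 6** (Using every label twice). *Under F 1 and F 2$(1)$, $\mathbb P(Y\in C^{\rm full}(X))\ge\tau$ for every law. Under A 1 as well,*
$$\mathbb P\big(\mathbb 1\{Y\in C^{\rm full}(X)\}\ne\mathbb 1\{Z\le\hat f(X)\}\big)\le\frac{\varepsilon_N^2+10\,\varepsilon_{N+1}^2}{\kappa^2}. \tag{7}$$
*If the right side is $o(N^{-1/2})$, then*
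$$\sqrt N\,\big\{\mathbb P(Y\in C^{\rm full}(X)\mid\text{data})-\tau\big\}\Rightarrow\mathcal N(0,\alpha\tau).$$

Split conformal prediction has this limit when it spends all $N$ labels on calibration (Vovk, 2012). Here all $N$ are also used for fitting.

## 4 Comparison of Fitting Rules

Three examples show that Theorem 4 is sharp and depends on the fitting rule. *Population calibration* replaces $\hat Q_m$ by the $\tau$-quantile of $Z-\hat f(X)$ given the fit.

The first two examples share a model. The covariate takes the value $0$ with probability $1/2$ and each of $1,\dots,k$ with probability $1/(2k)$. The score $Z$ is uniform on $[0,1]$ and independent of $X$. The family consists of all functions of $x$, without penalty. We order it lexicographically by the pairs $(|f(j)|,f(j))$, so that $\hat f$ is the smallest empirical $\tau$-quantile in each nonempty cell and zero in empty cells.

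**1. Global pinball minimization.** The squared term reaches a region where the fit has parametric accuracy.

**Proposition 7.** *In this model $\varepsilon_n^2\le3(k+1)/n$ and $\Delta(0)=O_P(n^{-1/2})$. Let $\alpha<1/2$ and $\sqrt n\ll k\ll n$. For every $c<1/2-\alpha$, population calibration gives*
$$\operatorname{Cov}(0)-\tau\ge c\,k/n$$
*with probability tending to one.*

The other term in (4) is also needed. For the family of constants and this uniform score, it has order $n^{-3/4}$. That is the exact order of the Bahadur remainder of a sample quantile (Kiefer, 1967).

**2. Matching the training coverage.** Equal accuracy in the same family, together with exact training coverage, does not give the square.

**Proposition 8.** *In the same model, let $n^{1/3}\ll k\ll n$ and $h=\sqrt{k/n}$. There is a fit $\tilde f$ with $\max_x|\tilde f(x)-q(x)|=O_P(h)$ that covers exactly $\lceil\tau n\rceil$ training responses with probability tending to one, and yet*
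$$P e_{\tilde f}=-(1+o_P(1))\,h^{3/2}/\sqrt{4\pi}.$$

**3. Local pinball minimization.** The second estimator of Anonymous (2026) minimizes a separate kernel-weighted loss at each $x$. Let $X$ be uniform on $[0,1]$ and $Z=q(X)+V$, where $q\in C^2[0,1]$ and $V$ is independent and uniform on $(-\tau,\alpha)$. Let $\mathcal K$ be a symmetric Lipschitz density supported in $[-1,1]$, with $\mathcal K(0)>0$ and second moment $\mu_2$. Let $\hat f$ be the local-linear pinball fit with bandwidth $b\asymp(\log n/n)^{1/5}$, truncated at a level above $\|q\|_\infty$. Its uniform error is $O_P(b^2)$.

**Proposition 9.** *Under population calibration, for every $x\in(0,1)$,*
$$\frac{\operatorname{Cov}(x)-\tau}{b^2}\longrightarrow\frac{\mu_2}{2}\Big(q''(x)-\int_0^1q''\Big)\quad\text{in probability}.$$

If $\int q''\ne0$, the error propagates at the full estimation rate, even into intervals where $q$ is constant.

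**What the examples show.** For a fit of accuracy $\varepsilon$, the marginal error left for calibration to correct can have order $\varepsilon$ under local minimization, and order $\varepsilon^{3/2}$ under exact training coverage. Under global minimization it is at most of order $\varepsilon^2+n^{-1/2}$. Bound (1) treats these rules alike because it records only the size of their errors.

## 5 Conclusion

How far a fitting error propagates depends on how the fit was obtained. For global pinball minimizers with a free intercept, the propagated error is of second order in every class, and this order is attained. When $\varepsilon_n=o(n^{-1/4})$, it is smaller than the sampling fluctuation of any calibration fold of comparable size.

**Limitations.** The results concern exact minimizers and do not cover an arbitrary output of network training. The bounds hold in expectation, so (6) depends on confidence through $1/\delta$. The pointwise term $\Delta(x)$ remains, and the root mean square rate of conditional coverage is unchanged. For nonconvex classes, $C^{\rm full}$ need not be a sublevel set of the score, and we do not bound its length.

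## A Extended Related Work

**Coverage of quantile regression.** Takeuchi et al. (2006) transfer training coverage to new data by a uniform Rademacher bound. Bai et al. (2021) identify an under-coverage of about $(\tau-1/2)p/n$ in a linear model; Proposition 7 uses the histogram version of this bias. Gibbs et al. (2025) control expected coverage for linear classes by counting interpolated observations. Duchi (2025) gives sample-conditional bounds of order $\sqrt{p/n}$, up to logarithms, simultaneously over weight functions. We fix one weight and obtain a smaller remainder for any class.

**Bahadur expansions.** Expansion (4) is of the type introduced by Bahadur (1966). The growing-dimension analyses of He and Shao (2000) and Belloni et al. (2019) bound the indicator process uniformly near the true parameter. Smoothing the loss relaxes the dimension requirement to about $p^{8/3}\ll n$ (He et al., 2023). Remark 3 concerns the unsmoothed estimator; its design assumptions differ from theirs, notably in requiring a bounded $g$. In fixed dimension, Portnoy (2012) goes beyond the Bahadur remainder by using the exact density of regression quantiles. We know of no earlier bound of the form (3) for general classes.

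**Full conformal prediction.** Its training-conditional coverage need not concentrate (Bian and Barber, 2023), but does under stability assumptions (Liang and Barber, 2025). Proposition 6 derives the stability it needs from the loss and the size of $\varepsilon_n$.

**Ideas used.** Linear regression quantiles are unchanged when responses move without crossing the fit (Koenker and Bassett, 1978). Lemma 10 keeps the part of this property that survives without convexity. Monotonicity in an imputed response is used by Gibbs et al. (2025) for convex problems. Lemma 12 measures sensitivity by a covariance, as in Efron (2004). Lemma 13 uses the leave-one-out device of Stein (1972). Offset complexities are due to Liang et al. (2015).

## B Complete statement and proof of Theorem 1

**Theorem 1 (complete version).** *Under A 1 and F 1, the left side of (3) is at most*
$$\frac{11\,\varepsilon_n^2}{\kappa^2}+\sqrt{\frac{6\varepsilon_n}{\kappa n}}.$$
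*Under F 2$(g)$ as well, the left side of (4) satisfies this bound with $21$ in place of $11$.*

Write $\varepsilon=\varepsilon_n$, and note that $\kappa\le1/4$. We may generate the responses as $Z_i=Q_{X_i}(\tau+V_i)$, with $V_i$ i.i.d. uniform on $(-\tau,\alpha)$ and independent of the covariates. Put $e_i=\hat e(X_i)$. By A 1,
$$Z_i\le\hat f(X_i)\iff V_i\le e_i,\qquad Z_i\le q(X_i)\iff V_i\le0,\qquad Z_i=\hat f(X_i)\implies V_i=e_i. \tag{8}$$

### B.1 Three lemmas

**Lemma 10** (Moving one response). *Fix all data except $Z_i=z$. Let $\theta(z)$ be the selected minimizer, and put $u(z)=f_{\theta(z)}(X_i)$.*

*(a) The function $u$ is nondecreasing.*

*(b) If $z'$ lies in the closed interval with endpoints $z$ and $u(z)$, then $\theta(z')=\theta(z)$.*

*Proof.* Let $L_z$ be the objective. Then $L_{z'}(\theta)=L_z(\theta)+\Gamma(f_\theta(X_i))$, where
$$\Gamma(t)=\tau(z'-z)+(t-z')_+-(t-z)_+.$$
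Suppose $\Gamma(u(z))\le\Gamma(u(z'))$. Adding this to $L_z(\theta(z))\le L_z(\theta(z'))$ gives $L_{z'}(\theta(z))\le L_{z'}(\theta(z'))$. Since $\theta(z')$ minimizes $L_{z'}$, all three inequalities are equalities. Both parameters then minimize both objectives, and the tie rule forces $\theta(z)=\theta(z')$.

For (a), let $z<z'$, so that $\Gamma$ is nonincreasing. If $u(z)>u(z')$, the preceding argument gives $\theta(z)=\theta(z')$, a contradiction.

For (b), $\Gamma$ is minimal on $[z',\infty)$ when $z<z'$, and on $(-\infty,z']$ when $z'<z$. In both cases it is minimal at $u(z)$, so the same argument applies. □

**Lemma 11** (Lipschitz processes). *Let $\varphi(x,v,t)$ be $L$-Lipschitz in $t\in[-1,1]$, with $\varphi(x,v,0)=0$. Then*
$$\mathbb E\big|(P_n-P)\varphi(X,V,\hat e(X))\big|\le4L\varepsilon^2.$$
*In particular, $\mathbb EP_n\hat e^2\le9\varepsilon^2$ and $\mathbb EP_n|\hat e|\le3\varepsilon$.*

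*Proof.* Take $L=1$ and write $\varphi_e=\varphi(X,V,e(X))$. Symmetrization and contraction give
$$\mathbb E\sup_{e\in\mathcal E}\{\pm(P_n-P)\varphi_e-2\|e\|^2\}\le2\,\mathbb E\sup_{e\in\mathcal E}\{P_n[\omega\varphi_e]-\|e\|^2\}\le2\mathfrak C_n.$$
We used the following form of contraction (Meir and Zhang, 2003, Lemma 5). For 1-Lipschitz maps $\varphi_i$ and any deterministic offset $A$,
$$\mathbb E\sup_t\Big\{A(t)+\sum_i\omega_i\varphi_i(t_i)\Big\}\le\mathbb E\sup_t\Big\{A(t)+\sum_i\omega_it_i\Big\}.$$
The suprema for the two signs are nonnegative, because $0\in\mathcal E$. Thus $|(P_n-P)\varphi_{\hat e}|$ is at most their sum plus $2\|\hat e\|^2$. Its expectation is at most $4\mathfrak C_n+2R_n^2\le4\varepsilon^2$.

For the last claims, take $\varphi=t^2$ with $L=2$, and then apply Cauchy–Schwarz. □

Let $\mathcal H_i$ be generated by all covariates and by $(V_j)_{j\ne i}$. Let $f_i^\pm$ be the fit obtained when $V_i$ is replaced by $\pm\kappa$, and put $a_i^\pm=e_{f_i^\pm}(X_i)$. These objects are $\mathcal H_i$-measurable.

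By Lemma 10(a), $e_i$ is a nondecreasing function of $V_i$ given $\mathcal H_i$. Hence $a_i^-\le a_i^+$, and
$$|V_i|\le\kappa\implies a_i^-\le e_i\le a_i^+. \tag{9}$$
Lemma 10(b) gives
$$-\kappa\le V_i\le a_i^-\implies\hat f=f_i^-,\qquad\qquad a_i^+<V_i\le\kappa\implies\hat f=f_i^+. \tag{10}$$
Indeed, in the first case $Q_{X_i}(\tau-\kappa)\le Z_i\le f_i^-(X_i)$, and in the second $f_i^+(X_i)<Z_i\le Q_{X_i}(\tau+\kappa)$.

Call observation $i$ *sensitive* if $a_i^-\le V_i\le a_i^+$. Let $K$ be the number of sensitive observations.

**Lemma 12** (Sensitive observations). *$\mathbb EK\le4n\varepsilon^2/\kappa$.*

*Proof.* Given $\mathcal H_i$, observation $i$ is sensitive with probability $a_i^+-a_i^-$. Put
$$w(v)=\kappa^{-1}\big(\mathbb 1\{\kappa<v<2\kappa\}-\mathbb 1\{-2\kappa<v<-\kappa\}\big).$$
Both intervals lie in $(-\tau,\alpha)$. By monotonicity, $e_i\ge a_i^+$ when $V_i$ is in the first, and $e_i\le a_i^-$ when it is in the second. Therefore
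$$a_i^+-a_i^-\le\mathbb E[w(V_i)e_i\mid\mathcal H_i].$$
Summing gives $\mathbb EK\le n\,\mathbb EP_n[w\hat e]$. Since $P[we]=0$ for every fixed $e$, Lemma 11 with $L=1/\kappa$ concludes. □

### B.2 Replacing the indicator

For $t\in[-\tau,\alpha]$, define
$$\psi(v,t)=\frac t\kappa\times\begin{cases}\mathbb 1\{-\kappa<v\le0\},&t\ge0,\\ \mathbb 1\{0<v\le\kappa\},&t<0,\end{cases}\qquad d(v,t)=\mathbb 1\{v\le t\}-\mathbb 1\{v\le0\}-\psi(v,t).$$
The same formula extends $\psi$ to a $1/\kappa$-Lipschitz function of $t\in[-1,1]$. We have $\mathbb E\psi(V,t)=t$, so $\mathbb Ed(V,t)=0$. The difference of indicators and $\psi$ have disjoint supports in $v$, so $|d|\le\max(1,|t|/\kappa)$.

Put $D(v,t)=d(v,t)\mathbb 1\{|t|\le\kappa\}$. Then
$$|D|\le1,\qquad |d-D|\le t^2/\kappa^2,\qquad\mathbb ED(V,t)=0. \tag{11}$$
Moreover, $D(v,t)\ne0$ implies one of
$$0<t\le\kappa\ \text{ and }\ -\kappa<v\le t,\qquad\text{or}\qquad-\kappa\le t<0\ \text{ and }\ t<v\le\kappa. \tag{12}$$

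**Lemma 13.** *Let $D_i=D(V_i,e_i)$ and $T=\sum_ig(X_i)D_i$. Then*
$$\mathbb E|T|\le\mathbb EK+\sqrt{6n\varepsilon/\kappa}.$$

*Proof. A centred substitute.* Let $s_i$ be the point of $[a_i^-,a_i^+]$ nearest to zero. Put $f_i^\circ=f_i^-$ if $s_i>0$, and $f_i^\circ=f_i^+$ otherwise. Define $D_i'=D(V_i,s_i)$. Since $s_i$ is $\mathcal H_i$-measurable, $\mathbb E[D_i'\mid\mathcal H_i]=0$.

If $s_i>0$ then $s_i=a_i^-$, and if $s_i<0$ then $s_i=a_i^+$. So (12) and (10) give
$$D_i'\ne0\implies\hat f=f_i^\circ,\quad e_i=s_i,\quad D_i=D_i'. \tag{13}$$

*The substitute is exact unless $i$ is sensitive.* Suppose $D_i\ne D_i'$. By (13), $D_i'=0\ne D_i$. Then (12) gives $|V_i|\le\kappa$, so (9) applies. There are two cases.

- If $e_i>0$, then $V_i\le e_i\le a_i^+$. If also $V_i<a_i^-$, then (10) gives $e_i=a_i^-$. This value is positive, so it equals $s_i$, contradicting $D_i\ne D_i'$.
- If $e_i<0$, then $V_i>e_i\ge a_i^-$. If also $V_i>a_i^+$, then (10) gives $e_i=a_i^+=s_i$, with the same contradiction.

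In both cases $i$ is sensitive. Hence
$$\sum_i|D_i-D_i'|\le K. \tag{14}$$

*Size of the substitute.* The two parts of $D(\cdot,s_i)$ have disjoint supports and equal absolute integrals. Using (13) and then Lemma 11,
$$\sum_i\mathbb E|D_i'|=2\sum_i\mathbb E\big[|\psi(V_i,s_i)|\mathbb 1\{|s_i|\le\kappa\}\big]\le\frac2\kappa\sum_i\mathbb E|e_i|\le\frac{6n\varepsilon}\kappa. \tag{15}$$

*Cancellation.* Fix $\lambda>0$ and let $\chi(t)=\max\{-1,\min\{1,t/\lambda\}\}$. Define the $\mathcal H_i$-measurable sum
$$T_i=\sum_{j\ne i}g(X_j)\,D\big(V_j,e_{f_i^\circ}(X_j)\big).$$
Then $\mathbb E[g(X_i)D_i'\chi(T_i)]=0$. On $\{D_i'\ne0\}$ the whole fit equals $f_i^\circ$, so $|T-T_i|\le1$. It follows that
$$\mathbb E[g(X_i)D_i'\chi(T)]=\mathbb E\big[g(X_i)D_i'\{\chi(T)-\chi(T_i)\}\big]\le\mathbb E|D_i'|/\lambda.$$
Since $|t|\le t\chi(t)+\lambda/4$, (14) and (15) yield
$$\mathbb E|T|\le\mathbb EK+\frac{6n\varepsilon}{\kappa\lambda}+\frac\lambda4.$$
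Optimize over $\lambda$. □

### B.3 Proof of the theorem

*Bound (3).* By (8) and the identity $P[g\psi(V,\hat e)]=P[g\hat e]$, the process in (3) equals
$$\frac Tn+(P_n-P)[g\,\psi(V,\hat e)]+P_n[g\,(d-D)(V,\hat e)].$$
By Lemmas 11–13 and (11), the three expected absolute values are at most
$$\frac{4\varepsilon^2}\kappa+\sqrt{\frac{6\varepsilon}{\kappa n}},\qquad\frac{4\varepsilon^2}\kappa,\qquad\frac{9\varepsilon^2}{\kappa^2}.$$
Since $8\kappa+9\le11$, the first claim follows.

*Bound (4).* Under F 2$(g)$, the convex function $s\mapsto\sum_i\rho(Z_i-\hat f(X_i)-sg(X_i))$ is minimal at zero. Its subgradient condition gives
$$\Big|\sum_ig(X_i)\big(\mathbb 1\{Z_i\le\hat f(X_i)\}-\tau\big)\Big|\le\#\{i:Z_i=\hat f(X_i)\}.$$
An index counted on the right has $V_i=e_i$. By (9), it is sensitive unless $|e_i|>\kappa$. The count is therefore at most $K+\sum_ie_i^2/\kappa^2$, whose expectation is at most $10n\varepsilon^2/\kappa^2$.

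Finally, $P[g\hat e]+P_n[g\xi]$ equals $P_n[g(\mathbb 1\{Z\le\hat f\}-\tau)]$ minus the process in (3). Adding the two bounds proves the second claim. □

## C Proofs for Section 3

### C.1 Proof of Theorem 4

Given the fit, the calibration residuals have the continuous CDF $G(t)=P[F_X(\hat f(X)+t)]$, and $G(0)=\tau+W$. The variable $G(\hat Q_m)$ is the $\lceil(m+1)\tau\rceil$-th of $m$ uniform order statistics. Its mean and variance give $\mathbb E|G(\hat Q_m)-\tau|\le2m^{-1/2}$.

By A 2, $\Delta(x)>r_0/2$ implies $|\hat e(x)|\ge\sigma_{\rm low}r_0/2$. If $\|\hat e\|^2\le\sigma_{\rm low}^2r_0^2/8$, then $P_X(\Delta\le r_0/2)\ge1/2$. In that case A 2 and monotonicity give, for all $t$,
$$|G(t)-G(0)|\ge\tfrac12\sigma_{\rm low}\min(|t|,r_0/2).$$
Therefore, whatever the value of $\|\hat e\|$,
$$\min(|\hat Q_m|,r_0/2)\le\frac2{\sigma_{\rm low}}\big(|W|+|G(\hat Q_m)-\tau|\big)+\frac{4\|\hat e\|^2}{\sigma_{\rm low}^2r_0}.$$
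By (5), the expectation of the right side is at most $C\gamma$. Markov's inequality gives the bound on $\hat Q_m$. The threshold at $x$ is within $\Delta(x)+|\hat Q_m|$ of $q(x)$, so A 2 and A 3 give (6). □

### C.2 Proof of Proposition 6

Treat the test pair as observation $i=N+1$. Optimality of the intercept implies that the augmented fit covers at least $\tau(N+1)$ responses. That fit is symmetric in the observations, so exchangeability gives validity.

For (7), use the notation of Section B with $n=N+1$. Let $u_0$ be the value at $X_i$ of the fit on the first $N$ observations, and put $e_0=F_{X_i}(u_0)-\tau$. Adding the pair $(X_i,u_0)$ adds a nonnegative loss that vanishes at this fit. The least minimizer is unchanged, so $u(u_0)=u_0$ in Lemma 10. If $|e_0|<\kappa$, then $Q_{X_i}(\tau-\kappa)\le u_0<Q_{X_i}(\tau+\kappa)$, and monotonicity gives $a_i^-\le e_0\le a_i^+$.

The indicators in (7) differ only if $V_i$ lies between $e_0$ and $e_i$. If both are smaller than $\kappa$ in absolute value, then $|V_i|<\kappa$, and (9) shows that $i$ is sensitive. By symmetry, Lemmas 11 and 12, and Markov's inequality, the probability in (7) is at most
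$$\frac{4\varepsilon_{N+1}^2}\kappa+\frac{9\varepsilon_{N+1}^2}{\kappa^2}+\frac{R_N^2}{\kappa^2}.$$
This proves (7). The expected absolute difference between the two realized coverages obeys the same bound, so the limit follows from (5). □

## D Proofs for Section 4

### D.1 Proof of Proposition 7

*Risk and complexity.* Let $p_j=P_X(\{j\})$ and let $N_j$ be the cell counts. Given the counts, the values $\hat f(j)$ are independent uniform order statistics. Put $r(l)=\lceil\tau l\rceil-\tau l\in[0,1)$. Then
$$\mathbb E[\hat e(j)\mid N_j]=\frac{r(N_j)-\tau}{N_j+1},\qquad\mathbb E[\hat e(j)^2\mid N_j]\le\frac2{N_j+1},$$
also for empty cells. Since $\mathbb E(N_j+1)^{-1}\le1/(np_j)$, we get $R_n^2\le2(k+1)/n$ and $\Delta(0)=O_P(n^{-1/2})$. Maximizing (2) separately in each cell gives
$$\mathfrak C_n\le\sum_j\frac{1}{4p_j}\,\mathbb E\Big(\frac1n\sum_{i:X_i=j}\omega_i\Big)^2=\frac{k+1}{4n}.$$

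*Concentration.* Put
$$M=\frac1{2k}\sum_{j=1}^k\frac{r(N_j)-\tau}{N_j+1}.$$
Conditional independence and the moment bounds above give $W=M+O_P(n^{-1/2})$. Deleting an observation from a cell $j\ge1$ changes $M$ by at most $1/\{k(N'+1)\}$, where $N'\sim\operatorname{Bin}(n-1,1/(2k))$ counts the others in that cell. Since $\mathbb E(N'+1)^{-2}\le8k^2/n^2$, the Efron–Stein inequality gives $\operatorname{Var}M\le8/n$.

*Mean.* Let $\mu=n/(2k)\to\infty$. The ratio $\mu/(N_1+1)$ tends to one in probability and has mean at most one, so it converges in $L^1$. Hence
$$(n/k)\,\mathbb EM=\mathbb Er(N_1)-\tau+o(1).$$
For fixed $l$, the laws of $N_1$ and $N_1+l$ merge in total variation. We may therefore replace $r$ by its average over $L$ consecutive integers. As $L\to\infty$, these averages converge uniformly in their starting point. The limit is $1/2$ for irrational $\tau$, and $(s-1)/(2s)$ when $\tau$ has reduced denominator $s$. Thus $\limsup\mathbb Er(N_1)\le1/2$.

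*Propagation.* Since $k\gg\sqrt n$, we obtain
$$W\le-\big(\tfrac12-\alpha-o_P(1)\big)\,k/n.$$
The residual CDF is 1-Lipschitz, so the population threshold is at least $-W$ whenever $W<0$. Then $\operatorname{Cov}(0)\ge\min\{1,\tau+\hat e(0)-W\}$, which proves the claim. □

### D.2 Proof of Proposition 8

For $j\ge1$, put
$$B_j=\#\{i:X_i=j,\ \tau<Z_i\le\tau+h\}-\frac{nh}{2k},\qquad\tilde f(j)=\tau+h\,\mathbb 1\{B_j>0\}.$$
These thresholds cover $\tau n/2+o_P(n)$ responses, and cell $0$ holds $n/2+o_P(n)$ observations. With probability tending to one, some order statistic of that cell therefore brings the total to $\lceil\tau n\rceil$. Use it as $\tilde f(0)$, and use $\tau$ if there is none.

The empirical process over thresholds in cell $0$ is uniformly $O_P(n^{-1/2})$. Hence
$$(P_n-P)\mathbb 1\{Z\le\tilde f(X)\}=\frac1n\sum_{j=1}^k(B_j)_++O_P(n^{-1/2}).$$
Each $B_j$ is a centred binomial variable with variance asymptotic to $1/(2h)\to\infty$. Thus $\mathbb E(B_j)_+\sim(4\pi h)^{-1/2}$. The sum has bounded differences, so its variance is $O(n)$.

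Since $k/n=h^2$ and $h^{3/2}\gg n^{-1/2}$, the display equals $(1+o_P(1))h^{3/2}/\sqrt{4\pi}$. With probability tending to one the training coverage is within $1/n$ of $\tau$, which gives the claim on $Pe_{\tilde f}$. Finally,
$$\tilde f(0)-\tau=2Pe_{\tilde f}-\frac1k\sum_{j=1}^k\big(\tilde f(j)-\tau\big)=O_P(h).\qquad□$$

### D.3 Proof of Proposition 9

We first recover the classical local-linear bias (Yu and Jones, 1998). Fix $x\in(0,1)$ and put $u_i=(X_i-x)/b$. Write the local line as $q(x)+bq'(x)u+b^2(v_0+v_1u)$. The fitted pair $(v_0,v_1)$ minimizes the convex function
$$\frac1{nb^5}\sum_i\mathcal K(u_i)\{\rho(V_i-s_i)-\rho(V_i)\},\qquad s_i=b^2\big(v_0+v_1u_i-\tfrac12q''(x)u_i^2+o(1)\big),$$
where $o(1)$ is uniform over $|u_i|\le1$.

For small $s$, $\mathbb E\{\rho(V-s)-\rho(V)\}=s^2/2$. At fixed $(v_0,v_1)$, the criterion has variance $O(1/(nb^5))\to0$, and its mean tends to
$$\tfrac12\int\mathcal K(u)\big(v_0+v_1u-\tfrac12q''(x)u^2\big)^2\,du.$$
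This limit has a unique minimizer, at which $v_0=\mu_2q''(x)/2$. When convex criteria converge pointwise in probability to such a limit, their minimizers converge too (Pollard, 1991). So $b^{-2}(\hat f-q)(x)\to\mu_2q''(x)/2$ in probability.

In this model, Proposition 25 of Anonymous (2026) states that, for large $n$ and every $\delta\in(0,1)$,
$$\|\hat f-q\|_\infty\le C\Big(b^2+\sqrt{\log(8n/\delta)/(nb)}\Big)$$
with probability at least $1-\delta$. With $\delta=1/n$ the bound is $O(b^2)$. Bounded convergence then gives $b^{-2}\int(\hat f-q)\to(\mu_2/2)\int q''$ in probability.

When $\|\hat f-q\|_\infty\le\kappa$, we have $F_x(\hat f(x)+t)=\tau+(\hat f-q)(x)+t$ for $|t|\le\kappa$. The population threshold is then $-\int(\hat f-q)$, and the claim follows. □

## E Complexity Tools: Proof of Lemma 2

**A covering bound.** Suppose that, for every $x_1,\dots,x_n$, the vectors $(e(x_i))_{i\le n}$, $e\in\mathcal E$, have a max-norm cover in $[-1,1]^n$ of radius $r$ and size at most $\exp(H')$. We claim that
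$$\mathfrak C_n\le4H'/n+6r. \tag{16}$$
Write
$$P_n[\omega e]-Pe^2=P_n\big[\omega e-\tfrac14e^2\big]+\big(\tfrac14P_n-P\big)e^2.$$
With an independent sample $P_n'$, we have $\frac14P_n-P_n'=\frac58(P_n-P_n')-\frac38(P_n+P_n')$. Jensen's inequality and symmetrization therefore give
$$\mathfrak C_n\le\mathbb E\sup_eP_n\big[\omega e-\tfrac14e^2\big]+\mathbb E\sup_eP_n\big[\tfrac54\omega e^2-\tfrac34e^2\big].$$
Condition on the covariates. For a fixed vector in $[-1,1]^n$, each of the two averages $A$ satisfies $\mathbb E_\omega\exp(nA/2)\le1$, because $\cosh t\le\exp(t^2/2)$. Its expected maximum over the cover is thus at most $2H'/n$. Passing to the cover costs at most $3r/2$ and $4r$, respectively. This proves (16).

**Part (a).** By Sauer's lemma, the indicators $\mathbb 1\{Q_{x_i}(j/n)\le f_\theta(x_i)\}$, for $i\le n$ and $1\le j<n$, take at most $(n^2+1)^p$ joint values. They determine every $e_{f_\theta}(x_i)$ to within $1/n$. Add the zero vector and apply (16).

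**Part (b), complexity.** For each centre $f_0$ of the cover, the vector $(\lfloor nF_{x_i}(f_0(x_i)+c)\rfloor)_{i\le n}$ is coordinatewise nondecreasing in $c$. It therefore takes at most $n^2+1$ values. Apply (16) with $r=(2\sigma_{\rm up}+1)/n$ and $H'=H+O(\log n)$.

**Part (b), risk.** Optimality of the fitted intercept $\hat c$ gives
$$\#\{i:Z_i<\hat f(X_i)\}\le\tau n\le\#\{i:Z_i\le\hat f(X_i)\}.$$
If $|\hat c|>2B+r_0$, then $\hat f>q+r_0$ everywhere or $\hat f<q-r_0$ everywhere. By A 2 and Hoeffding's inequality, the event $\Omega=\{|\hat c|\le2B+r_0\}$ fails with probability at most $2\exp(-2n\sigma_{\rm low}^2r_0^2)$.

On $\Omega$, the fit lies in a uniformly bounded class $\mathcal F_0$ with a bounded sup-norm cover of radius $3/n$ and log-size $H+O(\log n)$. For uniformly bounded $f$, the excess loss $\ell_f=\rho(Z-f(X))-\rho(Z-q(X))$ satisfies
$$|\ell_f|\le|f-q|(X),\qquad P\ell_f=P\int_{q(X)}^{f(X)}(F_X(t)-\tau)\,dt\asymp\|f-q\|^2,$$
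the last relation by A 2. For a small constant $\lambda>0$, it follows that
$$P\exp(-\lambda\ell_f)\le1-\lambda P\ell_f+\lambda^2P\ell_f^2\le\exp(-\lambda P\ell_f/2).$$
A union bound over the cover now gives
$$\mathbb E\sup_{f\in\mathcal F_0}\big(\tfrac12P\ell_f-P_n\ell_f\big)_+\lesssim\frac{H+\log n}n.$$
For any $f_0\in\mathcal G$, we have $P_n\ell_{\hat f}\le P_n\ell_{f_0}$ and $|\ell_{f_0}|\le2B$. Hence
$$\mathbb E\big[\|\hat f-q\|^2\,\mathbb 1_\Omega\big]\lesssim\|f_0-q\|^2+\frac{H+\log n}n+\mathbb P(\Omega^c).$$
Since $|\hat e|\le\min(1,\sigma_{\rm up}\Delta)$, the bound on $R_n^2$ follows. □
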